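# Lower Bounds on the Fluctuations of Lattice QCD Dirac Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the random matrix domain of the QCD Dirac spectrum can extend. In chiral Random Matrix Theory the variance of $z\,{\rm Tr}(D+z)^{-1}$ is bounded. For quenched staggered quarks in $d\ge2$ dimensions, with gauge group $SU(N\ge3)$ or $U(N)$ and any fixed coupling, we prove that it exceeds $c(L/\xi)^d$ at some mass of order $z$. Here $L$ is the size of the box and $\xi$ is the pion correlation length. We assume that $z$ is small, that the condensate is bounded, and that the propagator near a plaquette is bounded and nondegenerate with fixed positive probability. In the second part we give the hopping amplitudes a weak log-normal noise and allow any gauge action and dynamical quarks. In four dimensions, a plateau of the condensate then suffices to prove a logarithmic lower bound on the disconnected susceptibility. On such a plateau the variance can stay bounded only for $z=O(L^{-2}(\log L)^{-1/2})$.

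## 1. Introduction

An effective theory predicts both where a universal description applies and where it fails. The two predictions have to be checked separately in the microscopic theory. This paper is concerned with the second.

Toublan and Verbaarschot [1] describe the smallest QCD Dirac eigenvalues by a theory of Goldstone modes that contain quarks of spectral mass $z$. If the Compton wavelength of these modes is much larger than the box, the theory reduces to chiral Random Matrix Theory (chRMT). This is the case for $z\ll E_c=F^2/\Sigma L^2$, where $\Sigma$ is the chiral condensate, $F$ is the pion decay constant and $E_c$ is the Thouless energy [2]. Beyond $E_c$, lattice simulations find stronger fluctuations than chRMT, in agreement with one-loop chiral perturbation theory [3,4].

For disordered metals this growth of the fluctuations was found by Altshuler and Shklovskii [5]. It has been related to the return probability by semiclassical and factorization arguments [6]. The closest rigorous result that we know is due to Erdős and Knowles [7]. They obtain the Altshuler–Shklovskii asymptotics, including the logarithm in four dimensions, for band matrices of large width $b$ at energy scales above $b^{-d/3}$. A gauge theory with three colors at fixed coupling has no such large parameter, and the scale of interest vanishes with the volume. We know of no proof that the random matrix domain of such a theory ends at the Thouless energy.

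We prove two inequalities that need no expansion parameter. The first is for the usual quenched staggered operator, with a bounded condensate and a local nondegeneracy condition on the propagator. It shows that the Compton wavelength criterion of [1] can be improved by at most a constant. The second is for four-dimensional operators with log-normal noise in the hopping amplitudes. It assumes only a plateau of the condensate, and shows that the domain of bounded variance shrinks even faster than $1/L^2$. As in [1], the breaking of chiral symmetry is an input.

Sections 2 and 3 introduce the observables, and section 4 states the results. The first is proved in sections 5–7 and the second in section 8.

## 2. The Lattice Dirac Operator

We work on a periodic lattice of volume $V=L^d$, with $d\ge2$ and $L\ge10$ even. The staggered operator is
$$D_{x,x+\hat\mu}=\eta_\mu(x)U_\mu(x)=-D_{x+\hat\mu,x}^\dagger ,$$
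where $\eta_\mu(x)=\pm1$ are the staggered phases. It is anti-Hermitian, with eigenvalues $i\lambda_k$, and it anticommutes with the site parity $\epsilon_x=\pm1$. Hence $\det(D+z)>0$ for $z>0$.

Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm, and subscripts denote blocks between sites or sets of sites. The propagator $G=(D+z)^{-1}$ satisfies
$$G^\dagger=\epsilon G\epsilon,\qquad B\equiv\frac{G+G^\dagger}2=\frac z{z^2-D^2}>0,\qquad \|G\|^2=\frac1z{\rm Tr}\,G. \tag{1}$$
Between sites of equal parity, $G_{xy}=B_{xy}$. These properties survive if sites are deleted from the lattice.

The resolvent and its fluctuations are given by
$$\Sigma(z)=\frac1V\langle{\rm Tr}\,G\rangle,\qquad W(z)={\rm Var}\sum_k\frac{z^2}{z^2+\lambda_k^2}=z^2V\chi^{\rm disc}(z).$$
Thus $W$ is a smoothed number variance, and $\chi^{\rm disc}$ is the disconnected susceptibility used in [3,4] to locate the Thouless energy.

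The exact propagator of the Goldstone pion is $\langle\|G_{xy}\|^2\rangle$. We define its Compton wavelength by the second moment,
$$\xi(z)^2=\frac{\sum_{x,y}|x-y|^2\langle\|G_{xy}\|^2\rangle}{2d\sum_{x,y}\langle\|G_{xy}\|^2\rangle}, \tag{2}$$
with distances measured on the torus.

## 3. Fluctuations in Chiral Random Matrix Theory

Consider the microscopic limit of the chiral unitary ensemble with $N_f\ge0$ massless flavors and topological charge $\nu$. The positive eigenvalues, in units of $1/\Sigma V$, form a determinantal process with the projection kernel [8]
$$\mathcal K(x,y)=\sqrt{xy}\;\frac{xJ_{a+1}(x)J_a(y)-yJ_a(x)J_{a+1}(y)}{x^2-y^2},\qquad a=N_f+|\nu|.$$
Since $\sqrt x J_a(x)$ is bounded, $|\mathcal K(x,y)|\le C_a/|x-y|$. With $\mu_z=zV\Sigma$ and $f(x)=2\mu_z^2/(\mu_z^2+x^2)$ we obtain
$$W_{\rm chRMT}=\frac12\iint(f(x)-f(y))^2\mathcal K(x,y)^2\,dx\,dy\le \frac{C_a^2}2\iint\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy .$$
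The last integral is finite and independent of $\mu_z$. Therefore chRMT cannot describe $\chi^{\rm disc}$ in a domain where $W$ is large.

## 4. Limits on the Random Matrix Domain

### 4.1 Quenched staggered quarks

A nonzero condensate could be due to localized modes [9]. We need a local condition which expresses that it is not.

Let $p$ be the four sites of a plaquette in the $(1,2)$ plane. A *handle* of $p$ is a side of $p$, shifted by one lattice unit so that it is disjoint from $p$. The *star* $S$ is the union of $p$ and its handles, that is, $p$ together with its nearest neighbors. We call the star *$K$-regular* at mass $z$ if
$$\|G_{SS}\|\le K\quad\text{and}\quad B_{p\cup h,\,p\cup h}\ge K^{-1}\ \text{ for every handle } h. \tag{3}$$
The matrix $B_{p\cup h,p\cup h}$ is the local condensate on six sites. One expects (3) if about $zV\Sigma$ extended modes lie below $z$ and their values on these sites are in general position. We need it only with a small probability.

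**Theorem 1.** *Consider the quenched theory with the Wilson action at any coupling $\beta$, and with gauge group $SU(N)$, $N\ge3$, or $U(N)$, $N\ge1$. There is a constant $A=A(d,N,\beta)$ with the following property. Let $K\ge2$ and $0<z\le K^{-A}$. Assume that*

*(i) $\Sigma(u)\le K$ for $z\le u\le K^Az$;*

*(ii) each star is $K$-regular at mass $z$ with probability at least $1/K$.*

*Then*
$$\max_{z\le u\le K^Az}W(u)\ \ge\ K^{-A}\left(\frac L{\xi(z)}\right)^d. \tag{4}$$

Nothing is assumed about the propagator at long distances. If we define $F$ by the Gell-Mann–Oakes–Renner relation $\xi^{-2}=2z\Sigma/F^2$, the right hand side of (4) is $K^{-A}(2z/E_c)^{d/2}$. This is the Altshuler–Shklovskii power. At fixed $K$ it rules out the chRMT variance throughout any domain that extends parametrically beyond $E_c$.

The plaquettes are essential. On a ring with $U(1)$ links the eigenvalues are $2\sin((2\pi k+\phi)/L)$, so $W$ is bounded. Yet for $1/L\ll z\ll1$ the modes are extended, $\Sigma(z)\approx1/2$ and $\xi\sim1/z\ll L$.

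### 4.2 Fluctuating hopping amplitudes

Now let $d=4$, and let the unitary $N\times N$ links have an arbitrary joint distribution. We replace $D$ by
$$D^\sigma_{xy}=e^{\sigma\gamma_{xy}}D_{xy},\qquad 0<\sigma\le1,$$
with one independent standard Gaussian $\gamma_{xy}=\gamma_{yx}$ on each link. This preserves locality, gauge invariance and chiral symmetry. The joint measure may be weighted by $\prod_f\det(D^\sigma+m_f)$, with any number of masses $m_f\ge0$, provided that the partition function is nonzero. The quantities $\Sigma(u)$, $W$ and $\chi^{\rm disc}$ now refer to $D^\sigma$.

**Theorem 2.** *Assume that $0.9\,\Sigma\le\Sigma(u)\le1.1\,\Sigma$ for $z\le u\le1000z$, with some $\Sigma>0$. Then, with $c>0$ depending only on $N$,*
$$\chi^{\rm disc}(z)\ \ge\ c\,\sigma^4\Sigma^2\,\frac1V\sum_{q\ne0}\frac1{(\hat q^2+\sqrt{z\Sigma})^2}. \tag{5}$$
*The sum is over lattice momenta, and $\hat q^2=2\sum_\mu(1-\cos q_\mu)$.*

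For $1/V\le z\Sigma\le1/2$, the normalized sum is at least a constant times $\log(1/z\Sigma)$. Thus
$$W(z)\ge c\,\sigma^4V(z\Sigma)^2\log\frac1{z\Sigma}.$$
In this range, and under the plateau assumption, $W(z)$ can stay bounded as $L\to\infty$ only if
$$z\Sigma=O\left(\frac1{\sigma^2L^2\sqrt{\log L}}\right).$$
A single logarithm is also what one-loop chiral perturbation theory predicts for $\chi^{\rm disc}$ (eq. (27) of [4]).

## 5. Local Changes of the Gauge Field

In sections 5–7, $c$ and $C$ denote positive constants between $K^{-O(1)}$ and $K^{O(1)}$, with exponents depending only on $d,N,\beta$. The same holds for the constants in $O(\cdot)$.

The idea is as follows. Two local changes of the gauge field interact through the fermion determinant, with a strength given by the pion propagator. This interaction hardly changes if a small fraction, proportional to $z$, of all links is redrawn. A stable interaction must contribute to the variance. We use the Efron–Stein decomposition and noise stability [10] to make this precise.

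### 5.1 Decomposition of the variance

Place stars $S_a$ at the points of $5\{0,\dots,\lfloor L/5\rfloor-1\}^d$. There are at least $V/10^d$ of them, and no plaquette meets two. Let $\omega_a$ be the collection of links with both ends in $S_a$. Given all remaining links, the $\omega_a$ are independent. Their densities with respect to the Haar measure lie between $c$ and $C$.

Let $E_a$ be the conditional average over $\omega_a$. Choose a random set $R$ of stars by including each one independently with probability $t$. Let $\tilde\omega$ be obtained from $\omega$ by redrawing the stars in $R$. The average over $\tilde\omega$ at fixed $\omega$ is the operator $T=\prod_a(1-t+tE_a)$.

For a function $f$ of the links, put $f_{ab}=(1-E_a)(1-E_b)f$. Then
$$\sum_{a\ne b}\langle(Tf_{ab})^2\rangle\le t^{-2}\,{\rm Var}f. \tag{6}$$
Indeed, the $E_a$ are commuting orthogonal projections. A joint eigenfunction that is annihilated by exactly $k$ of them enters the left hand side with weight $k(k-1)(1-t)^{2k}\le t^{-2}$.

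### 5.2 The interaction of two stars

Let $\omega'$ be a conditionally independent copy of $\omega$. A superscript $a$, $b$ or $ab$ means that these stars take their links from $\omega'$. The corresponding changes of $D$ are $\delta_a$ and $\delta_b$, and we abbreviate $G_{S_aS_b}$ to $G_{ab}$. Define
$$\Phi=\log\det(D+z),\qquad H_{ab}=\Phi-\Phi^a-\Phi^b+\Phi^{ab}.$$
The average of $H_{ab}$ over $\omega'$ is $\Phi_{ab}$. Also, $H_{ab}$ is unchanged if $\Phi$ is replaced by $\Phi_{ab}$ in its definition. Therefore
$$\langle|\Phi_{ab}|\rangle\le\langle|H_{ab}|\rangle\le4\langle|\Phi_{ab}|\rangle. \tag{7}$$

**Lemma 1.** *At every positive mass, and for $a\neq b$,*
$$\langle|H_{ab}|\rangle\le C\langle\|G_{ab}\|^2\rangle. \tag{8}$$
*Let $r=N|S_a|$ and $t=\tau z$. If $\Sigma(z)\le K$ and $z,\tau,\kappa\in(0,1]$, then*
$$\sum_{a\ne b}\langle|\Phi_{ab}-T\Phi_{ab}|\rangle\le C\left(\kappa+\kappa^{-2r}\sqrt\tau\right)\frac Vz. \tag{9}$$

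*Proof.* We have $e^{H_{ab}}=\det(1+\delta_bG^a_{bb})/\det(1+\delta_bG_{bb})$. The resolvent identity gives
$$G^a_{bb}=G_{bb}-G_{ba}\delta_aG^a_{ab},\qquad \delta_bG_{ba}=(1+\delta_bG_{bb})\delta_bG^b_{ba}.$$
Inserting these, and then repeating the calculation with $\omega_a$ and $\omega_a'$ exchanged, we find
$$e^{\pm H_{ab}}=\det(1+X_\pm),\qquad X_+=-\delta_bG^b_{ba}\delta_aG^a_{ab},\qquad X_-=\delta_bG^{ab}_{ba}\delta_aG_{ab}.$$
Thus $H_{ab}=\varphi(X_+)-\varphi(X_-)$, where $\varphi(X)=\max(0,\log|\det(1+X)|)$. Now $\varphi(X)\le r\log(1+\|X\|)$, the four propagators have the same distribution, and $\|G_{ba}\|=\|G_{ab}\|$. This proves (8).

For any two $r\times r$ matrices,
$$|\varphi(X)-\varphi(\tilde X)|\le C\kappa^{-2r}\|X-\tilde X\|+C\kappa(\|X\|+\|\tilde X\|). \tag{10}$$
If both norms are at most $\kappa^{-2}$, this follows from the Lipschitz bound for the determinant. Otherwise it follows from $\varphi(X)\le r\|X\|^{1/2}$.

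Let a tilde indicate that $\omega$ is replaced by $\tilde\omega$, with the same $\omega'$. The left hand side of (9) is at most $\sum\langle|H_{ab}-\tilde H_{ab}|\rangle$. The set $R$ is independent of $(\omega,\omega')$, and also of $(\tilde\omega,\omega')$. So the event that $R$ contains $a$ or $b$ contributes at most $4t\langle|H_{ab}|\rangle$. By (8) and (1), these terms sum to at most $CtV/z$.

On the complementary event $\delta_a$ and $\delta_b$ are unchanged. On this event, each of the pairs $(G^a,\tilde G^a)$, $(G^b,\tilde G^b)$ and $(G^{ab},\tilde G^{ab})$ has the distribution of $(G,\tilde G)$. By (10) and the Cauchy–Schwarz inequality, the total contribution is at most
$$C\kappa^{-2r}\langle\|G\|^2\rangle^{1/2}\langle\|G-\tilde G\|^2\rangle^{1/2}+C\kappa\langle\|G\|^2\rangle .$$
The matrix $G-\tilde G$ has rank at most $r|R|$ and operator norm at most $2/z$. Hence $\langle\|G-\tilde G\|^2\rangle\le4r\tau V/z$. Since $\langle\|G\|^2\rangle\le KV/z$, this proves (9). ∎

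## 6. Quark Loops around a Plaquette

We also need the converse of (8). Changes of unitary links couple to currents, which have no definite sign, so cancellations have to be excluded. We do this by taking combinations of gauge fields that force all quarks on a plaquette into closed loops.

**Lemma 2.** *Fix a configuration in which the stars $a\ne b$ are $K$-regular and $\|G_{ab}\|\le M$, where $M=K^{O(1)}$. Let $\Delta$ be the average of $|H_{ab}|$ over $\omega_a',\omega_b'$. Then*
$$\|G_{p_ap_b}\|^2\le C\Delta .$$

*Proof.* We may assume that $\Delta$ is below a small constant $c$, since otherwise the claim follows from $\|G_{ab}\|\le M$.

Let $[\,\cdot\,]$ be the normalized Grassmann integral with weight $e^{\bar\psi(D+z)\psi}$, and write $[X;Y]=[XY]-[X][Y]$. The contraction is $[\bar\psi_x\psi_y]=G_{yx}$. All contractions within the two stars are bounded by $C$.

*Step 1: factorization.* Put $O_a=e^{\bar\psi\delta_a\psi}$. The numbers $[O_aO_b]$ and $[O_a][O_b]$ are positive and at most $C$, and their ratio is $e^{H_{ab}}$. Thus $|[O_a;O_b]|\le C|H_{ab}|$.

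The function $[O_a;O_b]$ is a polynomial of bounded degree in the links $\omega_a',\omega_b'$ and their conjugates. All norms on the space of such polynomials are equivalent, so its supremum is $O(\Delta)$.

Let $\mathcal O_a$ be the linear span of the $O_a$ as $\omega_a'$ varies. It is a fixed finite-dimensional space, multiplied by $\exp(-\bar\psi D_{S_aS_a}\psi)$. Therefore, for elements with bounded coefficients,
$$[X_a;X_b]=O(\Delta),\qquad X_a\in\mathcal O_a,\quad X_b\in\mathcal O_b. \tag{11}$$

*Step 2: some elements of $\mathcal O$.* Let $\Pi=\prod_{x\in p}\prod_\alpha\bar\psi^\alpha_x\psi^\alpha_x$, where $\alpha$ runs over colors. Let $(i,j)$ be a handle. We call the bilinears $\bar\psi_i^\alpha\psi_j^{\alpha'}$ and $\bar\psi_j^{\alpha'}\psi_i^\alpha$ *hops*. We claim that $\Pi$ and $\Pi$ times any hop belong to $\mathcal O$.

Label the corners of $p$ so that $i,x_1,x_2,x_3,x_4,j$ is a path. We vary the five links of this path and the link $(x_4,x_1)$. A diagonal link ${\rm diag}(t_1,\dots,t_N)$ from $x$ to $y$ contributes the factor
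$$\prod_\alpha(1\pm t_\alpha\bar\psi_x^\alpha\psi_y^\alpha)(1\mp t_\alpha^{-1}\bar\psi_y^\alpha\psi_x^\alpha).$$
Its monomials are $\prod t_\alpha^{n_\alpha}$ with $n\in\{-1,0,1\}^N$, and taking Fourier coefficients does not lead out of $\mathcal O$. We use the exponents
$$n^*=(1,1,-1,\dots,-1),\qquad n^\circ=(0,1,-1,\dots,-1),$$
truncated to length $N$. For $U(N)$ all monomials are distinct characters. For $SU(N)$ two monomials coincide only if their exponents differ by a multiple of $(1,\dots,1)$. For $N\ge3$, both $n^*$ and $n^\circ$ contain $+1$ and $-1$, so they coincide with no other monomial.

Taking $n^*$ on all four sides of $p$ sends every color around the plaquette. This gives $\pm\Pi$.

Next take $n^\circ$ on $(x_4,x_1)$ and $n^*$ on the other three sides. The colors $\alpha\ge2$ still saturate $p$, so they drop out of the factors of the links $(i,x_1)$ and $(x_4,j)$. On these two links take the coefficient of $t_1$. This gives $\pm\Pi\bar\psi_i^1\psi_j^1$. Multiplying the two links by constant group elements at $i$ and $j$ gives all other colors, and reversing the path gives the opposite hops.

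In both cases, the factor in $O$ that removes the old values of the six links acts as $1$ on $\Pi$. This proves the claim.

We have not yet varied the link $(i,j)$. Choose the color basis at $j$ so that $D_{ij}=1$. Differentiating with respect to this link in the direction of a generator $\mathsf T$ multiplies by $\bar\psi_i\mathsf T\psi_j+\bar\psi_j\mathsf T\psi_i$. By complex linearity we can take for $\mathsf T$ the matrix unit $e_{\alpha\alpha'}$, with $\alpha\ne\alpha'$ in the case of $SU(N)$. Hence $\Pi Y\in\mathcal O$, where
$$Y=\bar\psi_j^{\alpha'}\psi_i^\alpha\big(\bar\psi_i^\alpha\psi_j^{\alpha'}+\bar\psi_j^\alpha\psi_i^{\alpha'}\big)=-n_in_j+\bar\psi_j^{\alpha'}\psi_i^\alpha\,\bar\psi_j^\alpha\psi_i^{\alpha'}.$$
Here $n_i=\bar\psi_i^\alpha\psi_i^\alpha$ and $n_j=\bar\psi_j^{\alpha'}\psi_j^{\alpha'}$.

*Step 3: deleting the plaquettes.* By (3), $|[\Pi_a]|=|\det G_{p_ap_a}|\ge K^{-4N}$, and likewise for $b$. By (11), $|[\Pi_a\Pi_b]|\ge c$. The average
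$$[X]'=[\Pi_a\Pi_bX]/[\Pi_a\Pi_b]$$
is the Gaussian integral with both plaquettes deleted. Its propagator $G'$ is thus bounded by $C$ on the handles.

Fix handles $(i,j)$ of $a$ and $(k,l)$ of $b$, with $i$ and $k$ even, and fix the colors in $Y_a$ and $Y_b$. If each of $X_a,X_b$ is a hop or $Y$, then (11) gives
$$[X_a;X_b]'=O(\Delta),\qquad [X_a]'=\frac{[\Pi_aX_a]}{[\Pi_a]}+O(\Delta). \tag{12}$$

Let $g_x=[n_x]'$, which is positive by (1). We show that $g_x\ge c$. If only $p_a$ is deleted, the propagator on the handle is a Schur complement of $G_{p\cup h,p\cup h}$. A Schur complement inherits a lower bound on the Hermitian part, so its diagonal entries are at least $1/K$. By Wick's theorem, $[n_i][n_j]$ equals $-[Y]$ plus products of averages of hops, in any Gaussian integral. The second relation in (12) then gives $g_ig_j\ge K^{-2}-C\Delta$. Hence $c\le g_i,g_j\le C$, and the same holds for $g_k,g_l$.

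*Step 4: excluding cancellations.* The first relation in (12), applied to all pairs of hops, gives
$$\|G'_{ik}\|\,\|G'_{jl}\|=O(\Delta),\qquad\|G'_{il}\|\,\|G'_{jk}\|=O(\Delta). \tag{13}$$

Each monomial of $Y_a$ has two fields at $i$ and two at $j$, and similarly for $Y_b$. A Wick pairing with four lines between $Y_a$ and $Y_b$ thus has as many $ik$ lines as $jl$ lines, and as many $il$ lines as $jk$ lines. By (13) it is $O(\Delta^2)$.

In all other connected pairings, each $Y$ has exactly one self-contraction. This turns $Y_a$ into $-g_ig_j\nu_a$ plus hops with bounded coefficients, where $\nu_a=n_i/g_i+n_j/g_j$. Using (12) first for one $Y$ and one hop, and then for two $Y$'s, we obtain
$$[\nu_a;{\rm hop}]'=O(\Delta),\qquad[{\rm hop};\nu_b]'=O(\Delta),\qquad[\nu_a;\nu_b]'=O(\Delta).$$

Let $v_{xy}$ be the modulus of the entry of $G'_{xy}$ with the chosen colors, divided by $\sqrt{g_xg_y}$. Since $G'^\dagger=\epsilon G'\epsilon$, the last three relations imply
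$$\begin{aligned}v_{ik}v_{il}&=v_{jk}v_{jl}+O(\Delta),\\ v_{ik}v_{jk}&=v_{il}v_{jl}+O(\Delta),\\ v_{ik}^2+v_{jl}^2&=v_{il}^2+v_{jk}^2+O(\Delta).\end{aligned}$$
These relations and (13) are symmetric under $i\leftrightarrow j$ and under $k\leftrightarrow l$. We may therefore assume that $v_{ik}$ is the largest of the four numbers. Then
$$v_{il}^2\le v_{ik}v_{il}\le v_{ik}v_{jl}+C\Delta\le C\Delta.$$
In the same way $v_{jk}^2\le C\Delta$, and the third relation gives $v_{ik}^2\le C\Delta$.

By varying the colors and the handles, we conclude that every entry of $G'$ between a neighbor of $p_a$ and a neighbor of $p_b$ is $O(\sqrt\Delta)$.

*Step 5: restoring the plaquettes.* Let $I=p_a\cup p_b$, and let $J$ be the projection on $p_a$. The Schur complement formula reads
$$(G_{II})^{-1}=(D+z)_{II}-D_{I,I^c}G'D_{I^c,I}.$$
By Step 4, the blocks of this matrix between $p_a$ and $p_b$ are $O(\sqrt\Delta)$. The lemma follows from
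$$JG_{II}-G_{II}J=G_{II}\big((G_{II})^{-1}J-J(G_{II})^{-1}\big)G_{II}.\qquad ∎$$

## 7. The Sum over Pairs of Stars

Regular stars may be a small minority. The positivity of $B$ nevertheless ensures that pairs of them carry a finite fraction of the pion susceptibility.

Choose an even corner $x_a$ of each $p_a$. Let $Q$ project on the first color at those $x_a$ whose star is regular. By (ii),
$$\langle{\rm Tr}\,QBQ\rangle\ge10^{-d}K^{-2}V.$$
Split $B=B_<+B_>$ into the contributions of $|\lambda|\le u$ and $|\lambda|>u$, with $u=4\cdot10^dK^3z$. From the eigenvalue sums and (i),
$$\langle{\rm Tr}\,B_>\rangle\le\frac{2z}uV\Sigma(u)\le\tfrac1210^{-d}K^{-2}V,\qquad\langle{\rm rank}\,B_<\rangle\le2uV\Sigma(u)\le CzV.$$
Both parts are positive semidefinite. The Cauchy–Schwarz inequality thus gives
$$\langle\|QBQ\|^2\rangle\ge\langle\|QB_<Q\|^2\rangle\ge\frac{\langle{\rm Tr}\,QB_<Q\rangle^2}{\langle{\rm rank}\,B_<\rangle}\ge c_0\frac Vz .$$

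The left hand side is the average of $\sum|G^{11}_{x_ax_b}|^2$ over pairs of regular stars. By positivity and (3), each term is at most $K^2$. The terms with $a=b$ contribute at most $K^2V$. By (1), the terms with $\|G_{ab}\|>M$ contribute at most $K^3V/M^2z$. For $z\le K^{-A}$ and a suitable $M=K^{O(1)}$, each of these contributions is below $c_0V/4z$. Lemma 2 applies to all remaining terms, and with (7) we find
$$\sum_{a\ne b}\langle|\Phi_{ab}(z)|\rangle\ge c_1\frac Vz. \tag{14}$$

Now consider
$$f=\Phi(\Lambda z)-\Phi(z)=\int_z^{\Lambda z}\frac{du}u\;u\,{\rm Tr}\,G(u).$$
Let $\mathcal P$ be the set of pairs $a\ne b$ whose stars are within a distance $\ell$, so that $|\mathcal P|\le CV\ell^d$. We subtract three errors from (14):

- Pairs outside $\mathcal P$ contribute at most $C(\xi/\ell)^2V/z$, by (8), (2) and Chebyshev's inequality.
- The effect of $T$ on $\Phi_{ab}(z)$ is bounded by (9).
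- The terms $T\Phi_{ab}(\Lambda z)$ contribute at most $CV/\Lambda z$, by (7), (8), (1) and (i), because $T$ is a contraction in $L^1$.

The result is
$$\sum_{\mathcal P}\langle|Tf_{ab}|\rangle\ge\left(c_1-C\frac{\xi^2}{\ell^2}-C\kappa-C\kappa^{-2r}\sqrt\tau-\frac C\Lambda\right)\frac Vz .$$
We choose $\ell/\xi$, $\Lambda$ and $1/\kappa$, and after that $1/\tau$, as large enough powers of $K$. The bracket is then at least $c_1/2$. From (6) with $t=\tau z$, and the Cauchy–Schwarz inequality,
$${\rm Var}f\ge\frac{\tau^2z^2}{|\mathcal P|}\left(\frac{c_1V}{2z}\right)^2\ge c\,\frac V{\xi^d}.$$
On the other hand, ${\rm Var}f\le(\log\Lambda)^2\max_{z\le u\le\Lambda z}W(u)$. Taking $A$ larger than all exponents that occurred proves Theorem 1. ∎

## 8. The Noncompact Goldstone Mode

The Goldstone manifold of [1] has a noncompact direction $e^s$. If the hopping amplitudes fluctuate, a local noncompact axial rotation is a change of variables in the microscopic ensemble. The resulting free field is familiar from sublattice models of localization [11]. We use it to prove Theorem 2. In this section the constants depend only on $N$, and $n=z\Sigma$.

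### 8.1 Reduction to a free field

Project $\gamma$ orthogonally on the link fields of the form $\theta_x+\theta_y$. Then $D^\sigma=e^{\sigma\theta}D_0e^{\sigma\theta}$, where $D_0$ contains the gauge field and the remaining part of $\gamma$. Before the determinants are included, $s=-2\sigma\theta$ is Gaussian and independent of $D_0$. Its covariance is
$$\mathcal C=4\sigma^2\,\epsilon\,(-\partial^2)^{-1}\epsilon,$$
where $\partial^2$ is the lattice Laplacian and its zero mode is omitted.

A dynamical quark contributes the factor $e^{-N\sum s_x}\det(D_0+me^s)$. The principal minors of $D_0$ are nonnegative, so this factor is a nonnegative combination of exponentials of linear forms in $s$. Each exponential only shifts the mean of $s$. The full ensemble is thus a mixture of ensembles in which $D_0$ is fixed and $s$ is Gaussian with covariance $\mathcal C$.

Put $P=z(D^\sigma+z)^{-1}$, $P'=z\partial_zP=P-P^2$ and $f={\rm Tr}\,P$, so that $W={\rm Var}f$. Differentiating $f=z\partial_z\log\det(D_0+ze^s)$ with respect to $s$ gives
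$$\nabla_xf=k_x\equiv{\rm tr}\,P'_{xx},\qquad\nabla_x\nabla_yf=\delta_{xy}k_x-2\epsilon_x\epsilon_y\,{\rm Re\,tr}\,P_{xy}(P'_{xy})^\dagger. \tag{15}$$
As functions of the eigenvalue,
$$|P'|=|{\rm Im}\,P|=\frac{z|\lambda|}{z^2+\lambda^2},\qquad{\rm Re}\,P'=2|P'|^2. \tag{16}$$
The real parts connect sites of equal parity, and the imaginary parts connect sites of opposite parity. In particular, $k_x\ge0$.

### 8.2 Two Gaussian inequalities

We first show that $\|\nabla^2f\|^2\le C\sum k_x^2$ in every configuration. By (16), the sums of $\|P_{xy}\|^2$ and of $\|P'_{xy}\|^2$ over $y$ of parity opposite to $x$ are both at most $k_x/2$. For equal parity, positivity gives $\|P'_{xy}\|^2\le k_xk_y\le(k_x^2+k_y^2)/2$, while $\sum_y\|P_{xy}\|^2\le N$. Inserting these estimates in (15) proves the bound.

This bound yields a reverse Poincaré inequality, as in [12]. The function $f$ is invariant under $s\to s+{\rm const}\cdot\epsilon$. After adding an independent Gaussian multiple of $\epsilon$, we can write $s$ as white noise of variance $v=\sigma^2/4$ plus an independent remainder. Condition on the remainder and on the component of the mixture. Let $a_j$ be the squared norm of the part of $f$ of Hermite degree $j\ge1$. Then
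$$\sum ja_j=v\,E|\nabla f|^2,\qquad\sum j(j-1)a_j=v^2E\|\nabla^2f\|^2\le C\sum ja_j .$$
Since $(\sum ja_j)^2\le\sum a_j\sum j^2a_j$, the conditional variance is at least $c\sum ja_j$. Averaging gives
$$\Big\langle\sum_xk_x^2\Big\rangle\le C\sigma^{-2}W. \tag{17}$$

The second inequality comes from keeping only the Hermite polynomials of degree two in the full field $s$. For any real symmetric matrix $\mathsf w$ that annihilates $\epsilon$,
$$\langle{\rm Tr}\,\mathsf w\nabla^2f\rangle^2\le2\,W\,{\rm Tr}(\mathcal C^{-1}\mathsf w)^2. \tag{18}$$
This holds in each component of the mixture, and therefore in the full ensemble by Jensen's inequality.

### 8.3 The chiral logarithm

We choose $\mathsf w_{xy}=\epsilon_x\epsilon_yw(x-y)$ with
$$w(x)=\frac1V\sum_{q\ne0}\frac{e^{iqx}}{(\hat q^2+\sqrt n)^2},\qquad w_0=w(0).$$
This kernel satisfies
$$|w(x)|\le w_0,\qquad \sum_xw(x)^2\le \frac{w_0}n,\qquad {\rm Tr}(\mathcal C^{-1}\mathsf w)^2\le \frac{Vw_0}{16\sigma^4}.$$
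From (15) and (18),
$$w_0\Big\langle\sum_xk_x\Big\rangle\le\frac{\sqrt{Vw_0W}}{\sigma^2}+2\Big\langle\sum_{x,y}|w(x-y)|\,\|P_{xy}\|\,\|P'_{xy}\|\Big\rangle. \tag{19}$$

The left hand side is controlled by the condensate. Because
$$\frac{4z^2}{4z^2+\lambda^2}-\frac{z^2}{z^2+\lambda^2}\le\frac32{\rm Re}\,P',$$
the plateau gives $\langle\sum k_x\rangle\ge\frac23(1.8-1.1)nV\ge0.46\,nV$. It also gives $\langle\|P\|^2\rangle\le1.1\,nV$.

On the right hand side we write $P'=P'_1+P'_2$, where $P'_1$ contains the eigenvalues with $z/\Lambda\le|\lambda|\le\Lambda z$ and $\Lambda=1000$.

For $|\lambda|<z/\Lambda$ we have $|P'|^2\le|P|^2/\Lambda^2$. For $|\lambda|>\Lambda z$ we have $|P'|^2\le2z^2/(\Lambda^2z^2+\lambda^2)$. Therefore
$$\langle\|P'_2\|^2\rangle\le\left(\frac{1.1}{\Lambda^2}+\frac{2.2}\Lambda\right)nV.$$
By the Cauchy–Schwarz inequality, $P_2'$ contributes at most $0.11\,w_0nV$ to (19).

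In the middle range, (16) gives $|P'|\le\Lambda\,{\rm Re}\,P'$, so that $\|(P'_1)_{xy}\|^2\le\Lambda^2k_xk_y$ for all $x,y$. The contribution of $P'_1$ is thus at most
$$2\Lambda\,(1.1\,nV)^{1/2}\left(\frac{w_0}n\Big\langle\sum_xk_x^2\Big\rangle\right)^{1/2}\le\frac C\sigma\sqrt{Vw_0W},$$
where we used (17).

Altogether, $0.35\,w_0nV\le C\sigma^{-2}\sqrt{Vw_0W}$. This is $W\ge c\,\sigma^4n^2Vw_0$, which proves Theorem 2. ∎

### 8.4 An example

The proof used only the part $\theta_x+\theta_y$ of the noise. It therefore applies to $e^{\sigma\theta}D_0e^{\sigma\theta}$ for any anti-Hermitian $D_0$ that anticommutes with $\epsilon$. In this variant, without dynamical quarks, a plateau of $D_0$ survives the noise.

To see this, let $\Psi_\sigma(y)=\langle\log\det(D_0+e^{y+s})\rangle$. Its derivative is $Vz\Sigma(z)$ at $z=e^y$. The logarithm of the determinant is convex in $s$, so $\Psi_\sigma\ge\Psi_0$.

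For an upper bound, write $s$ as the mean of two fields, equal to $2s$ on one sublattice and to zero on the other. On one sublattice the matrix $P^0=z(D_0+z)^{-1}$ is Hermitian and lies between $0$ and $1$. Convexity and $\log(1+x)\le x$ then give
$$\Psi_\sigma\le\Psi_0+\tfrac12\sum_x\langle{\rm tr}\,P^0_{xx}\rangle\langle e^{2s_x}-1\rangle\le\Psi_0+C\sigma^2\Psi_0',$$
because $\langle s_x^2\rangle\le C\sigma^2$ in four dimensions. Since $\Psi_\sigma$ is convex and $0\le\Psi_0''\le2\Psi_0'$, difference quotients with step $\sigma$ show that $\Psi_\sigma'/\Psi_0'=1+O(\sigma)$, uniformly in $z$ and $L$.

For instance, take a fixed $D_0$, not necessarily local, with $\lambda_k$ equally spaced in $[-1,1]$. For small $\sigma$, the bound (5) then holds for $1/V\ll z\ll1$ without any further assumption.

## 9. Conclusions

We have derived limits on the random matrix domain directly from the lattice Dirac operator. For quenched staggered quarks with a bounded condensate and a locally nondegenerate propagator, the smoothed number variance reaches at least a constant times $(L/\xi)^d$. The chRMT variance then cannot persist once the pion fits well inside the box. With log-normal noise in the hopping amplitudes in four dimensions, a plateau of the condensate alone forces a chiral logarithm, also with dynamical quarks.

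Both results are lower bounds on second moments at fixed lattice spacing. We have not proved their hypotheses for QCD, and we have not proved matching upper bounds. It remains open whether the logarithm can be obtained for unitary links, and whether Theorem 1 extends to dynamical quarks.
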